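\documentclass[a4paper,fleqn]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sy}{\mathbb S}
\newcommand{\vett}{\mathbf}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Convergence Criteria and a Strong Invariance Principle for High-Dimensional Pearson Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
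\maketitle

\begin{abstract}
We consider an isotropic Pearson random walk in $\R^d$ whose number of steps and random step lengths depend arbitrarily on $d$, the lengths being independent of the directions. Let $Q_d$ be the squared norm of the walk minus the sum of the squared lengths. With no moment or growth assumption, we give a necessary and sufficient condition for $Q_d\to0$ in probability. We do the same for almost sure convergence when the directions are either resampled in each dimension or nested, that is, built from one Gaussian array by adding coordinates. In the nested case we approximate $Q_d$ almost surely by an explicit conditionally Gaussian sequence. The error is $O(d^{-1/4}(\log d)^4)$ conditional standard deviations, and for general lengths the exponent $1/4$ is optimal. An exact law of the iterated logarithm follows for nested directions when the length vectors are rescaled, growing initial segments of one sequence.
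\end{abstract}

\section{Introduction}

\cite{Pearson} asked how far a walker in the plane is from the starting point after $n$ equal steps, each taken in a new uniformly random direction. We consider the version of this walk in which the dimension is large and all the other data may depend on it:
\[
\vett S_d:=\sum_{i=1}^{n_d}L^{(d)}_i\vett U^{(d)}_i .
\]
Here the directions $\vett U_i^{(d)}$ are independent and uniform on the unit sphere of $\R^d$. The vector $\vett L^{(d)}$ of the non-negative step lengths is independent of them and has an arbitrary law. Since independent directions are nearly orthogonal when $d$ is large, it is natural to compare $|\vett S_d|^2$ with $|\vett L^{(d)}|^2$. Their difference, and its conditional variance given $\vett L^{(d)}$, are
\begin{equation}\label{eq:Q}
Q_d:=2\sum_{i<j}L^{(d)}_iL^{(d)}_j\langle \vett U^{(d)}_i,\vett U^{(d)}_j\rangle,
\qquad
\sigma_d^2:=\frac4d\sum_{i<j}\big(L^{(d)}_iL^{(d)}_j\big)^2 .
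\end{equation}
Our question is when $Q_d$ tends to $0$, and how fast.

An almost sure (a.s.) statement involves all dimensions at once, so one has to say how the directions in different dimensions are related. \cite{BCM} describe two constructions. In their principal one, which we call \emph{nested}, $\vett U_i^{(d)}$ is the normalisation of the first $d$ terms of a fixed Gaussian sequence. In the other, the directions are \emph{resampled} independently for every $d$. The following example shows that the choice matters.

\begin{example}\label{ex:intro}
Take $n_d=\lceil\sqrt{d/\log d}\,\rceil$ steps of length one, so that $Q_d=|\vett S_d|^2-n_d$. The law of each $Q_d$ is the same in the two constructions. Nevertheless, $Q_d\to0$ a.s. for nested directions, while $\limsup_d Q_d=2$ a.s. for resampled ones; see Example \ref{ex:equal}.
\end{example}

For a fixed number of unit steps, the Gaussian fluctuations of $Q_d$ go back to \cite{Stam}. For independent and identically distributed (i.i.d.) lengths, laws of large numbers and central limit theorems are proved in \cite{RV}, \cite{Grundmann} and \cite{KM}. The closest work is \cite{BCM}, which treats arbitrary lengths. It proves a.s. convergence when the length vector does not depend on $d$. In the general case, its Theorem 5.4 assumes that $\E[(L_i^{(d)}L_j^{(d)})^k]\le\psi(d)$ for some $k\in\N$ and all $i\ne j$, and involves the quantity
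\begin{equation}\label{eq:BCM}
\delta_d:=d^{-k/2}\psi(d)\,n_d^{\max\{k,2\}} .
\end{equation}
It states that $Q_d\to0$ in probability if $\delta_d\to0$, and a.s. if $d^{1+\gamma}\delta_d\to0$ for some $\gamma>0$.

We replace these sufficient conditions by necessary and sufficient ones, and we assume nothing on the moments of the lengths or on the growth of $n_d$. In Section \ref{sect:gen} we show that $Q_d\to0$ in probability exactly when $\sigma_d\to0$ in probability, and we characterise a.s. convergence for resampled directions (Theorem \ref{thm:gen}). Section \ref{sect:nested} contains the main results, which concern nested directions. There the sequence $\{\sigma_d\}$ does not determine the answer (Example \ref{ex:positions}), so the joint behaviour of the $Q_d$ has to be understood. We construct i.i.d. standard Gaussian variables $g_{i,j,h}$, independent of the lengths, such that
\[
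Q_d=\frac2d\sum_{i<j}L_i^{(d)}L_j^{(d)}\sum_{h=1}^dg_{i,j,h}+O\big(\sigma_d\,d^{-1/4}(\log d)^4\big)\qquad\text{a.s.}
\]
This is Theorem \ref{thm:asip}. Theorem \ref{thm:opt} shows that no exponent larger than $1/4$ works for all lengths; we make no such claim about the power of the logarithm. From the approximation we derive the criterion for a.s. convergence (Theorem \ref{thm:crit}). For rescaled, growing initial segments of one sequence of lengths we also derive the exact a.s. rate (Theorem \ref{thm:lil}). Section \ref{sect:ex} applies the results to equal and to Dirichlet steps.

The coupling is built in Section \ref{sect:coupling} and draws on several known ideas. Dyadic decompositions of partial sums are due to \cite{KMT}, and Stein's method was brought to strong approximation by \cite{Chatterjee}. Bounding a transport distance by a Stein kernel along a Gaussian interpolation is the method of \cite{LNP}, which builds on \cite{OV}. Among recent general results, \cite{FSWW} obtain a dimension-free strong approximation in the Euclidean norm. \cite{Ruan} couples the coordinates of a single sum simultaneously by means of a covariance-weighted cost, and \cite{CCKK} give sharp Gaussian approximations for probabilities of rectangles. We do not use these three results. Our exponent, which is uniform in the number of steps, comes from the quadratic form of the summands: it allows a triangular choice of the Stein kernel, to which we adapt the speeds of the interpolation.

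\section{Notation}

Euclidean spaces are finite-dimensional, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For matrices these are the Hilbert--Schmidt ones. We write $\Sy_m$ for the real symmetric $m\times m$ matrices and $\sym B:=(B+B^T)/2$. Inequalities between symmetric matrices or operators are meant in the sense of quadratic forms. Vectors and matrices are padded with zeros when needed. For a random vector $Y$ we set $\|Y\|_q:=(\E|Y|^q)^{1/q}$. The class $C^1_b$ consists of the bounded $C^1$ functions with bounded gradient.

The letters $c,C$ denote positive absolute constants, and $C_q$ a constant depending only on $q$; they may change from line to line. We write $a_d\approx b_d$ if $a_d/b_d$ stays between two positive constants, and $a_d\sim b_d$ if it tends to $1$. We adopt the conventions $0/0=0$ and $\exp(-\varepsilon/0)=0$. The probability space is enlarged whenever auxiliary variables are required.

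The following classical facts will be used.
\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \citep{Janson,ODonnell}. Let $P$ be a polynomial of degree at most $2$ in independent standard Gaussian variables, or in independent symmetric signs. Then $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$. By the Minkowski inequality in $L^{q/2}$, the coefficients may lie in any Euclidean space.
\item[(F2)] \emph{Concentration and Anderson's inequality} \citep{Bogachev,LT}. Let $(Y_i)$ be a finite centred Gaussian vector with variances at most $s^2$, and let $Y^*:=\max_i|Y_i|$. Then $\P(\pm(Y^*-\E Y^*)>t)\le e^{-t^2/(2s^2)}$ for $t>0$. Moreover, $\P(\max_i|Y_i+y_i|\le t)\le\P(Y^*\le t)$ for all real $y_i$.
\item[(F3)] \emph{L\'evy's inequality} \citep{LT}. If $B(1),\dots,B(n)$ are the partial sums of independent symmetric random vectors and $p$ is a seminorm, then $\P(\max_{d\le n}p(B(d))>t)\le2\P(p(B(n))>t)$.
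\item[(F4)] \emph{Superposition principle} \citep[Theorem 8.2.1]{AGS}. Let $(\mu_u)_{u\in[0,T]}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_u\mu_u+\mathrm{div}(v_u\mu_u)=0$ in the sense of distributions, for a Borel field $v$ with $\int_0^T\!\int|v_u|^2d\mu_u\,du<\infty$. Then there is a random absolutely continuous curve $(y_u)$ such that $y_u$ has law $\mu_u$ for every $u$, and $\dot y_u=v_u(y_u)$ for almost every $u$.
\end{enumerate}
We also use that a standard Gaussian variable $\xi$ satisfies $\|\xi\|_q\le\sqrt q$ for $q\geq2$, and
\begin{equation}\label{eq:tail}
ce^{-t^2}\le\P(|\xi|>t)\le2e^{-t^2/2},\qquad t\ge0 .
\end{equation}

\section{Gaussian coupling of quadratic forms}\label{sect:coupling}

We start with a variant of the transport estimate of \cite{LNP}, in which the interpolation runs at a different speed in each eigenspace of an operator.

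\begin{lemma}\label{lem:transport}
Let $X$ be a square integrable random vector in a Euclidean space $E$, and let $\mathcal K$ be a symmetric positive definite operator on $E$. There is a coupling of $X$ with a standard Gaussian vector $H$ of $E$ with the following property. Whenever $\mathcal Kx=wx$ with $w>0$, and $\tau$ is a square integrable random vector such that
\begin{equation}\label{eq:stein}
\E[\langle x,X\rangle f(X)]=\E\langle x+\tau,\nabla f(X)\rangle,\qquad f\in C_b^1(E),
\end{equation}
we have $\|\langle x,X-H\rangle\|_q\le\sqrt{q/w}\;\|\mathcal K^{1/2}\tau\|_q$ for every $q\ge2$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a standard Gaussian vector independent of everything else. For $u\in[0,\pi/2]$ set $\mathcal D_u:=(\cos^2u\;\mathcal K+\sin^2u\;\Id)^{-1/2}$ and
\[
\mathcal C_u:=\cos u\;\mathcal K^{1/2}\mathcal D_u,\qquad \mathcal S_u:=\sin u\;\mathcal D_u,\qquad Y_u:=\mathcal C_uX+\mathcal S_u\Gamma .
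\]
The path $u\mapsto Y_u$ is smooth, it joins $X$ to $\Gamma$, and $\sup_u\E|\dot Y_u|^2<\infty$. Choose a jointly Borel field $v$ with $v_u(Y_u)=\E[\dot Y_u\mid Y_u]$ for almost every $u$. By the chain rule, the laws of the $Y_u$ and the field $v$ satisfy the assumptions of (F4). Our coupling is the law of the endpoints $(y_0,y_{\pi/2})$ of the resulting curve. It depends neither on $x$ nor on $\tau$, and by the Minkowski inequality
\begin{equation}\label{eq:mink}
\|\langle x,X-H\rangle\|_q\le\int_0^{\pi/2}\|\langle x,v_u(Y_u)\rangle\|_q\,du .
\end{equation}

Define $\phi=\phi(u)$ by $\tan\phi=w^{-1/2}\tan u$; it increases from $0$ to $\pi/2$. Then $\mathcal C_ux=x\cos\phi$ and $\mathcal S_ux=x\sin\phi$, so that
\[
\langle x,\dot Y_u\rangle=\dot\phi\,\big(\cos\phi\,\langle x,\Gamma\rangle-\sin\phi\,\langle x,X\rangle\big).
\]
Let $0<u<\pi/2$ and $f\in C^1_b(E)$. Integration by parts in $\Gamma$, and \eqref{eq:stein} applied for fixed $\Gamma$, give
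\begin{align*}
\E[\langle x,\Gamma\rangle f(Y_u)]&=\sin\phi\;\E\langle x,\nabla f(Y_u)\rangle,\\
\E[\langle x,X\rangle f(Y_u)]&=\cos\phi\;\E\langle x,\nabla f(Y_u)\rangle+\E\langle\mathcal C_u\tau,\nabla f(Y_u)\rangle .
\end{align*}
By a second integration by parts in $\Gamma$, the last term equals $\E[\langle\mathcal S_u^{-1}\mathcal C_u\tau,\Gamma\rangle f(Y_u)]$. Since $\mathcal S_u^{-1}\mathcal C_u=\cot u\;\mathcal K^{1/2}=w^{-1/2}\cot\phi\;\mathcal K^{1/2}$, we obtain for almost every $u$
\[
\langle x,v_u(Y_u)\rangle=-w^{-1/2}\dot\phi\cos\phi\;\E\big[\langle\mathcal K^{1/2}\tau,\Gamma\rangle\mid Y_u\big].
\]
This conditional expectation has $L^q$ norm at most $\sqrt q\,\|\mathcal K^{1/2}\tau\|_q$. As $\int_0^{\pi/2}\dot\phi\cos\phi\,du=1$, the claim follows from \eqref{eq:mink}.
\end{proof}

In the rest of this section $\zeta_1,\dots,\zeta_N$ are independent standard Gaussian vectors of $\R^m$, and
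\begin{equation}\label{eq:X}
X_h:=\frac{\zeta_h\zeta_h^T-\Id}{\sqrt2},\qquad X:=(X_1,\dots,X_N)\in\Sy_m^N .
\end{equation}
The vector $X$ is centred and has identity covariance. For $M\in\Sy_m$ and $\psi\in\R^N$ we write $M\psi:=(\psi(h)M)_{h\le N}\in\Sy_m^N$. The point of the next lemma is that $B$ need not be symmetric.

\begin{lemma}\label{lem:kernel}
Let $B$ be a real $m\times m$ matrix and let $\psi\in\R^N$. Then \eqref{eq:stein} holds with
\[
x:=(\sym B)\psi,\qquad \tau:=\Big(\psi(h)\sym\big(B(\zeta_h\zeta_h^T-\Id)\big)\Big)_{h\le N}.
\]
Moreover, for all $Y\in\Sy_m$ and $\psi'\in\R^N$,
\begin{equation}\label{eq:kernel}
\E\langle Y\psi',\tau\rangle^2\le2\tr(B^TY^2B)\sum_{h=1}^N\psi(h)^2\psi'(h)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\langle x,X\rangle=2^{-1/2}\sum_h\psi(h)(\zeta_h^TB\zeta_h-\tr B)$. Gaussian integration by parts gives
\[
\E[(\zeta_h^TB\zeta_h-\tr B)f(X)]=\E\big\langle B\zeta_h,\nabla_{\zeta_h}[f(X)]\big\rangle .
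\]
The derivative of $X_h$ in the direction $B\zeta_h$ is $\sqrt2\sym(B\zeta_h\zeta_h^T)$, and \eqref{eq:stein} follows. Next,
\[
\langle Y\psi',\tau\rangle=\sum_h\psi(h)\psi'(h)\big(\zeta_h^TYB\zeta_h-\tr(YB)\big).
\]
The terms in brackets are independent and centred, with variance $2|\sym(YB)|^2\le2|YB|^2$. This proves \eqref{eq:kernel}.
\end{proof}

We can now couple all the partial sums of the $X_h$ at once, each tested against its own matrix. The bound depends neither on $m$ nor on $N$.

\begin{prop}\label{prop:kmt}
Let $N\ge2$ be a power of $2$, and let $A_1,\dots,A_N\in\Sy_m$ satisfy $|A_d|\le1$. There is a coupling of $X$ with a standard Gaussian vector $H=(H_1,\dots,H_N)$ of $\Sy_m^N$ such that, for all $2\le d\le N$ and $q\ge2$,
\begin{equation}\label{eq:kmt}
\Big\|\sum_{h=1}^d\langle A_d,X_h-H_h\rangle\Big\|_q\le Cq^{3/2}d^{1/4}(\log d)^{5/2}.
\end{equation}
\end{prop}

\begin{proof}
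\emph{Step 1: the Haar basis.} Let $\mathcal I$ be the list of the dyadic intervals $\{(k-1)2^j+1,\dots,k2^j\}\subseteq\{1,\dots,N\}$ with $j\ge1$, in which the whole interval appears twice. Let $b_I$ be the cardinality of $I$ and let $t_I:=\max I$, so that $2\le b_I\le t_I$. Let $\psi_I$ equal $b_I^{-1/2}$ on the left half of $I$, $-b_I^{-1/2}$ on the right half, and $0$ elsewhere. For the second copy of the whole interval take instead $\psi_I\equiv N^{-1/2}$. Then $\{\psi_I\}_{I\in\mathcal I}$ is an orthonormal basis of $\R^N$, and $\psi_I^2=\mathbf 1_I/b_I$. Set
\[
\rho_{IJ}:=\frac{\#(I\cap J)}{b_I}\Big(\frac{t_I}{t_J}\Big)^{5/4}.
\]
We claim that
\begin{equation}\label{eq:rho}
\sum_{J\in\mathcal I}\rho_{IJ}\,t_J^\theta\le Ct_I^\theta\log t_I,\qquad\theta\in\{1/2,1\}.
\end{equation}
Indeed, put $\alpha:=5/4-\theta\in\{1/4,3/4\}$. The left-hand side is $t_I^{5/4}$ times the average over $h\in I$ of
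\[
\sum_{J\ni h}t_J^{-\alpha}\le2\sum_{j\ge1}\max\{h,2^j\}^{-\alpha}\le Ch^{-\alpha}\log t_I .
\]
The average of $h^{-\alpha}$ over $I$ is at most its average over $\{1,\dots,t_I\}$, which is at most $4t_I^{-\alpha}$. This gives \eqref{eq:rho}.

\emph{Step 2: the operator $\mathcal K$.} For $I\in\mathcal I$ define
\[
F_I:=\frac1m\Id+\sum_{J\in\mathcal I}\rho_{IJ}\sum_{d\in J}A_d^2,\qquad\Lambda_I:=t_I^{1/2}\log t_I .
\]
By \eqref{eq:rho} with $\theta=1$ we have $\tr F_I\le Ct_I\log t_I$. Fix an orthonormal eigenbasis of $F_I$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. Let $\mathcal M_I$ be the operator on $\Sy_m$ which, in this basis, multiplies the entry $(i,j)$ by $\min\{\lambda_i,\lambda_j\}$. Define a positive definite operator on $\Sy_m$ by
\[
\mathcal R_IM:=\sum_{d\in I}\langle A_d,M\rangle A_d+\Lambda_I^{-1}\mathcal M_IM .
\]
Its eigenvalues are at most $b_I+\Lambda_I^{-1}\tr F_I\le Ct_I$. Let $\widehat{\mathcal R}_I$ be obtained by rounding each of them up to an integer power of $2$, so that $\mathcal R_I\le\widehat{\mathcal R}_I\le2\mathcal R_I$. We take the coupling given by Lemma \ref{lem:transport} for the operator on $\Sy_m^N$ defined by
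\[
\mathcal K(M\psi_I):=b_I\,t_I^{-5/4}\,(\widehat{\mathcal R}_IM)\psi_I,\qquad M\in\Sy_m,\ I\in\mathcal I .
\]

For a symmetric operator $\mathcal R$ on $\Sy_m$, consider the matrix $\mathsf T(\mathcal R):=\sum_a(\mathcal RE_a)E_a$, where $\{E_a\}$ is an orthonormal basis of $\Sy_m$. It is linear in $\mathcal R$ and does not depend on the basis. In an eigenbasis of $\mathcal R$, with eigenvalues $r_a$, it equals $\sum_ar_aE_a^2$. Hence $\mathsf T$ preserves the order. Clearly $\mathsf T(\langle A,\cdot\rangle A)=A^2$. In the eigenbasis of $F_I$ the matrix $\mathsf T(\mathcal M_I)$ is diagonal, with entries
\[
\lambda_i+\frac12\sum_{j\ne i}\min\{\lambda_i,\lambda_j\}\le\tr F_I .
\]
Therefore $\mathsf T(\mathcal R_J)\le\sum_{d\in J}A_d^2+Ct_J^{1/2}\Id$ for every $J$, and \eqref{eq:rho} with $\theta=1/2$ yields
\begin{equation}\label{eq:T}
\sum_{J\in\mathcal I}\rho_{IJ}\,\mathsf T(\widehat{\mathcal R}_J)\le2F_I+C\Lambda_I\,\Id .
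\end{equation}

\emph{Step 3: the error along an eigenvector.} Let $\widehat{\mathcal R}_IM=wM$. Let $B$ be the matrix with $\sym B=M$ which is lower triangular in the eigenbasis of $F_I$. In that basis $B_{ii}=M_{ii}$ and $B_{ij}=2M_{ij}$ for $i>j$. Thus $|B|^2\le2|M|^2$ and, because the $\lambda_i$ are non-increasing,
\begin{equation}\label{eq:tri}
\tr(B^TF_IB)=\sum_{i\ge j}\lambda_iB_{ij}^2\le2\langle\mathcal M_IM,M\rangle\le2\Lambda_I\,w|M|^2 .
\end{equation}
Let $\tau$ be given by Lemma \ref{lem:kernel} for $B$ and $\psi_I$. We expand $\tau$ in the orthonormal basis $\{E_{J,a}\psi_J\}$, where $\{E_{J,a}\}_a$ is an orthonormal eigenbasis of $\widehat{\mathcal R}_J$. By \eqref{eq:kernel}, \eqref{eq:T} and \eqref{eq:tri},
\begin{align*}
\E|\mathcal K^{1/2}\tau|^2&\le2\sum_Jb_Jt_J^{-5/4}\,\frac{\#(I\cap J)}{b_Ib_J}\,\tr\big(B^T\mathsf T(\widehat{\mathcal R}_J)B\big)\\
&=2t_I^{-5/4}\sum_J\rho_{IJ}\tr\big(B^T\mathsf T(\widehat{\mathcal R}_J)B\big)\le Ct_I^{-5/4}\Lambda_I(w+1)|M|^2 .
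\end{align*}
The vector $M\psi_I$ is an eigenvector of $\mathcal K$ with eigenvalue $b_It_I^{-5/4}w$. Lemma \ref{lem:transport} and (F1) therefore give
\begin{equation}\label{eq:eig}
\|\langle M\psi_I,X-H\rangle\|_q\le Cq^{3/2}\Big(\frac{\Lambda_I}{b_I}\Big)^{1/2}\Big(1+\frac1w\Big)^{1/2}|M| .
\end{equation}

\emph{Step 4: the error in one Haar coefficient.} Let $d\in I$, and let $A_d=\sum_wM_w$ be the orthogonal decomposition of $A_d$ along the eigenspaces of $\widehat{\mathcal R}_I$. Then
\[
|M_w|^4=\langle A_d,M_w\rangle^2\le\langle\widehat{\mathcal R}_IM_w,M_w\rangle=w|M_w|^2,
\]
so $|M_w|^2\le\min\{1,w\}$. For $M=M_w$ the right-hand side of \eqref{eq:eig} is thus at most $Cq^{3/2}(\Lambda_I/b_I)^{1/2}$. At most $C\log t_I$ distinct eigenvalues satisfy $w\ge1/t_I$. The sum $M'$ of the other components has $|M'|^2\le2/t_I$, so (F1), applied separately to $X$ and to $H$, gives $\|\langle M'\psi_I,X-H\rangle\|_q\le Cq\,t_I^{-1/2}$. Altogether,
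\begin{equation}\label{eq:coef}
\|\langle A_d\psi_I,X-H\rangle\|_q\le Cq^{3/2}b_I^{-1/2}t_I^{1/4}(\log t_I)^{3/2},\qquad d\in I .
\end{equation}

\emph{Step 5: conclusion.} Write $\mathbf 1_{\{1,\dots,d\}}=\sum_Ic_I\psi_I$. Then $c_I=0$ unless $d\in I$, and $|c_I|\le b_I^{-1/2}\min\{b_I,d\}$. At most $C\log d$ intervals $I\ni d$ have $b_I\le d$, and these satisfy $t_I\le2d$. The other intervals containing $d$ have $t_I=b_I=2^j>d$. By \eqref{eq:coef}, the left-hand side of \eqref{eq:kmt} is at most
\[
Cq^{3/2}\Big(d^{1/4}(\log d)^{5/2}+d\sum_{j:\,2^j>d}2^{-3j/4}j^{3/2}\Big)\le Cq^{3/2}d^{1/4}(\log d)^{5/2}.\qedhere
\]
\end{proof}

\section{Asymptotic results for general Pearson random walks}\label{sect:gen}

This section contains what can be learned by looking at one dimension at a time. The setting is that of \citet[Hypothesis 5.1]{BCM}, except that $n_d$ need not be monotone.

\begin{hyp}\label{hyp}
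For each $d\ge2$ we are given $n_d\in\N$ and
\begin{enumerate}
\item independent vectors $\vett U_1^{(d)},\dots,\vett U^{(d)}_{n_d}$, uniform on the unit sphere of $\R^d$;
\item a random vector $\vett L^{(d)}$ in $[0,+\infty)^{n_d}$, independent of $(\vett U_i^{(d)})_{i\le n_d}$.
\end{enumerate}
\end{hyp}

This leaves the dependence between different dimensions unspecified. The two constructions mentioned in the introduction are the following.

\begin{definition}\label{def:constr}
Let $\mathcal L$ be a $\sigma$-field for which all the $\vett L^{(d)}$ are measurable. The directions are \emph{resampled} if $\mathcal L$ and the families $(\vett U_i^{(d)})_{i\le n_d}$, $d\ge2$, are mutually independent. They are \emph{nested} if there is an array $Z=(Z_{i,h})_{i,h\in\N}$ of i.i.d. standard Gaussian variables, independent of $\mathcal L$, such that
\begin{equation}\label{eq:nested}
\vett U_i^{(d)}=\vett Z_i^{(d)}/|\vett Z_i^{(d)}|,\qquad\vett Z_i^{(d)}:=(Z_{i,1},\dots,Z_{i,d}).
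\end{equation}
\end{definition}

Let $Q_d$ and $\sigma_d$ be as in \eqref{eq:Q}. Let $A_d\in\Sy_{n_d}$ have zero diagonal and off-diagonal entries $\sqrt{2/d}\,L_i^{(d)}L_j^{(d)}/\sigma_d$. Thus $|A_d|=1$ if $\sigma_d>0$, and $A_d=0$ otherwise. When \eqref{eq:nested} holds, we define $X_h$ by \eqref{eq:X} with $\zeta_h=(Z_{i,h})_{i\le m}$ for any $m\geq n_d$, and we set
\begin{equation}\label{eq:Td}
T_d:=\frac2d\sum_{i<j}L_i^{(d)}L_j^{(d)}\sum_{h=1}^dZ_{i,h}Z_{j,h}=\frac{\sigma_d}{\sqrt d}\sum_{h=1}^d\langle A_d,X_h\rangle .
\end{equation}

\begin{lemma}\label{lem:norm}
For nested directions, $\|(Q_d-T_d)/\sigma_d\|_q\le C_qd^{-1/2}$ for all $d\geq2$ and $q\ge2$. In particular, a.s. $|Q_d-T_d|\le\sigma_dd^{-1/3}$ for all large $d$.
\end{lemma}

\begin{proof}
By conditioning we may take the lengths to be deterministic. Let $R_i:=|\vett Z_i^{(d)}|/\sqrt d$ and $\Delta_{ij}:=(1-R_iR_j)\langle\vett U_i^{(d)},\vett U_j^{(d)}\rangle$, so that $Q_d-T_d=2\sum_{i<j}L_i^{(d)}L_j^{(d)}\Delta_{ij}$. If the $\epsilon_i$ are independent symmetric signs, independent of $Z$, then the arrays $(\Delta_{ij})$ and $(\epsilon_i\epsilon_j\Delta_{ij})$ have the same law. Applying (F1) to the signs, and then the Minkowski inequality in $L^{q/2}$, we get
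\[
\|Q_d-T_d\|_q\le(q-1)\sqrt d\,\sigma_d\|\Delta_{12}\|_q .
\]
The two factors of $\Delta_{12}$ are independent, and each has $L^q$ norm at most $C_qd^{-1/2}$. For the first, this follows from $\|R_1-1\|_q\le\|R_1^2-1\|_q\le(q-1)\sqrt{2/d}$. For the second, it follows from $\E\langle\vett U_1^{(d)},\vett U_2^{(d)}\rangle^{2k}=\prod_{l=0}^{k-1}\frac{1+2l}{d+2l}$. The last assertion follows from the Markov inequality with $q=12$ and the Borel--Cantelli lemma.
\end{proof}

\begin{prop}\label{prop:one}
Under Hypothesis \ref{hyp} one can write $Q_d=\sigma_d(\xi_d+r_d)$, where $\xi_d$ is standard Gaussian and independent of $\vett L^{(d)}$, and
\begin{equation}\label{eq:r}
\E\big[|r_d|^q\mid\vett L^{(d)}\big]\le C_qd^{-q/2},\qquad q\ge2 .
\end{equation}
In particular $r_d\to0$ a.s. For resampled directions, the $\xi_d$ can be taken i.i.d. and independent of $\mathcal L$.
\end{prop}

\begin{proof}
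First fix $d$ and deterministic lengths with $\sigma_d>0$. To study the law of $Q_d$ we may assume \eqref{eq:nested}. Let $x$ and $\tau$ be given by Lemma \ref{lem:kernel} with $N=d$, $B=A_d$ and $\psi\equiv d^{-1/2}$. Then $Y:=T_d/\sigma_d=\langle x,X\rangle$ satisfies
\[
\E[Yf(Y)]=\E[(1+\langle x,\tau\rangle)f'(Y)],\qquad f\in C^1_b(\R),
\]
and $\E\langle x,\tau\rangle^2\le2\tr(A_d^4)/d\le2/d$. We apply Lemma \ref{lem:transport} on $\R$ with $\mathcal K=1$, and then (F1) and Lemma \ref{lem:norm}. This shows that $Q_d/\sigma_d$ can be coupled with a standard Gaussian variable at $L^q$ distance at most $C_qd^{-1/2}$. On the real line, the monotone coupling minimises all these distances simultaneously.

In general, let $\Psi_d$ be the conditional distribution function of $Q_d$ given $\vett L^{(d)}$, and let $\Phi$ be the standard Gaussian distribution function. Take auxiliary i.i.d. variables $V_d$, uniform on $(0,1)$, and set
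\[
\xi_d:=\Phi^{-1}\big((1-V_d)\Psi_d(Q_d-)+V_d\Psi_d(Q_d)\big).
\]
Given $\vett L^{(d)}$, this variable is standard Gaussian and realises the monotone coupling. Hence \eqref{eq:r} holds for $r_d:=(Q_d/\sigma_d-\xi_d)\mathbf 1_{\{\sigma_d>0\}}$. The case $q=4$ gives $\sum_dr_d^4<\infty$ a.s. For resampled directions, the $\xi_d$ are independent and standard Gaussian conditionally on $\mathcal L$.
\end{proof}

\begin{theorem}\label{thm:gen}
Let Hypothesis \ref{hyp} be satisfied.
\begin{enumerate}
\item $Q_d\to0$ in probability if and only if $\sigma_d\to0$ in probability. The same equivalence holds for convergence in $L^p$, for every $p\in[1,\infty)$.
\item Almost surely, $\limsup_d|Q_d|/(\sigma_d\sqrt{2\log d})\le1$. In particular, $Q_d\to0$ a.s. on the event $\{\sigma_d^2\log d\to0\}$.
\item For resampled directions, up to a null set,
\[
\{Q_d\to0\}=\Big\{\sum_{d\ge2}\exp(-\varepsilon/\sigma_d^2)<\infty\ \text{ for every }\varepsilon>0\Big\}.
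\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the representation of Proposition \ref{prop:one}. The variables $\xi_d+r_d$ converge in law to a standard Gaussian variable. So $\sigma_d\to0$ in probability implies $Q_d\to0$ in probability. For the converse, let $d\to\infty$ and then $\delta\to0$ in
\[
\P(\sigma_d>\varepsilon)\le\P(|Q_d|>\varepsilon\delta)+\P(|\xi_d+r_d|\le\delta).
\]
By \eqref{eq:r}, for large $d$ the quantity $\E[|Q_d|^p\mid\vett L^{(d)}]$ lies between two positive multiples of $\sigma_d^p$, with constants depending only on $p$. This completes the first statement.

The second statement follows from $r_d\to0$, from \eqref{eq:tail} and from the first Borel--Cantelli lemma.

For the third, we condition on $\mathcal L$. If $\{\sigma_d\}$ is unbounded, the series diverges. Moreover, a.s. $|\xi_d|>1$ for infinitely many $d$ with $\sigma_d\ge1$, so $Q_d\not\to0$. If $\{\sigma_d\}$ is bounded, then $Q_d-\sigma_d\xi_d\to0$ a.s. By the two Borel--Cantelli lemmas, the event $\{\sigma_d\xi_d\to0\}$ has probability one if $\sum_d\P(\sigma_d|\xi_d|>\varepsilon)<\infty$ for all $\varepsilon>0$, and probability zero otherwise. By \eqref{eq:tail}, this is the stated condition.
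\end{proof}

\begin{remark}
Theorem \ref{thm:gen} contains Theorem 5.4 of \cite{BCM}. Indeed, with $\delta_d$ as in \eqref{eq:BCM}, we have $\E\sigma_d^k\le2^k\delta_d$. This follows from the Jensen inequality if $k\ge2$, and from the subadditivity of the square root if $k=1$. Thus $\delta_d\to0$ forces $\sigma_d\to0$ in probability. Likewise, $d^{1+\gamma}\delta_d\to0$ forces $\sum_d(\sigma_d^2\log d)^{k/2}<\infty$ a.s.
\end{remark}

\section{Asymptotic results in the nested case}\label{sect:nested}

We turn to nested directions, for which the $Q_d$ may be strongly dependent. Given an array $g=(g_{i,j,h})_{i<j,\,h\in\N}$ of i.i.d. standard Gaussian variables, we set
\[
G_d:=\frac2d\sum_{i<j}L_i^{(d)}L_j^{(d)}\sum_{h=1}^dg_{i,j,h}.
\]

\begin{theorem}\label{thm:asip}
Let Hypothesis \ref{hyp} be satisfied, with nested directions. On an extension of the probability space there is an i.i.d. standard Gaussian array $g$, independent of $\mathcal L$, such that a.s., for all large $d$,
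\begin{equation}\label{eq:asip}
|Q_d-G_d|\le C\sigma_d\,d^{-1/4}(\log d)^4 .
\end{equation}
\end{theorem}

\begin{proof}
Let $A:=(A_d)_{d\ge2}$. It takes values in a compact metrisable space, namely the product over $d$ of the sets of matrices in $\Sy_{n_d}$ with zero diagonal and norm at most $1$. By \eqref{eq:Td},
\[
\sqrt d\,\frac{T_d-G_d}{\sigma_d}=f_d(A,Z,g):=\sqrt2\sum_{i<j}(A_d)_{ij}\sum_{h=1}^d(Z_{i,h}Z_{j,h}-g_{i,j,h}),
\]
and $f_d$ is continuous for the product topology.

For each power $N\geq2$ of $2$, choose a finitely valued measurable function $A^N$ of $A$, with values in the same space, such that $|A^N_d-A_d|\le1/N$ for $d\le N$. For each value of $A^N$, apply Proposition \ref{prop:kmt} with $m=\max_{d\le N}n_d$ and with first matrix $0$. Since $X$ is a function of $Z$, we obtain a coupling of $Z$ with $H$. Put $g_{i,j,h}:=\sqrt2(H_h)_{ij}$ for $i<j\le m$ and $h\le N$, and complete $g$ with independent standard Gaussian variables. This defines a law $\pi_N$ on triples $(a,z,g)$, whose first marginal is the law of $A^N$. Under $\pi_N$, each of $z$ and $g$ is an i.i.d. standard Gaussian array independent of $a$, and
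\begin{equation}\label{eq:fd}
\|f_d\|_q\le Cq^{3/2}d^{1/4}(\log d)^{5/2},\qquad q\ge2,
\end{equation}
for $2\le d\le N$.

The three marginals of $\pi_N$ are tight, so a subsequence converges weakly to a law $\pi$. Under $\pi$ the pair $(a,z)$ has the law of $(A,Z)$, and $g$ is an i.i.d. standard Gaussian array independent of $a$. Since $|f_d|^q$ is continuous and non-negative, \eqref{eq:fd} holds under $\pi$ for all $d\ge2$.

On the original space, we now use independent extra randomness to draw $g$ from the conditional law $\pi(\,\cdot\mid a=A,\,z=Z)$. Because $A$ is $\mathcal L$-measurable and $Z$ is independent of $\mathcal L$, the conditional law of $g$ given $\mathcal L$ is $\pi(g\in\cdot\mid a=A)$. This is the Gaussian product law, so $g$ is independent of $\mathcal L$.

For $d\ge3$, the Markov inequality and \eqref{eq:fd} with $q=2\log d$ give
\[
\P\big(|f_d(A,Z,g)|>Cd^{1/4}(\log d)^4\big)\le d^{-2}.
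\]
The Borel--Cantelli lemma and Lemma \ref{lem:norm} yield \eqref{eq:asip}.
\end{proof}

The exponent cannot be improved, even for walks with only two non-zero steps. The obstruction is the signed triangle statistic, which \cite{BDER} used to detect the geometry of high-dimensional random graphs.

\begin{theorem}\label{thm:opt}
There are $c>0$, a non-decreasing sequence $\{n_d\}$ and deterministic lengths such that, for nested directions and for every i.i.d. standard Gaussian array $g$ on an extension of the probability space,
\[
\limsup_{d\to\infty}d^{1/4}\,\frac{|Q_d-G_d|}{\sigma_d}\ge c\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
For $k\ge2$ write $m=2^k$ and $N=m^2$. Let $n_d=m$ for $N\le d<4N$, and let $n_d=2$ for $d<16$. To the pairs $i<j\le m$ assign distinct integers $d_{ij}=d_{ji}\in[N,2N)$, and put $\vett L^{(d_{ij})}:=\vett e_i+\vett e_j$, where the $\vett e_i$ are the coordinate vectors. For all other $d$ put $\vett L^{(d)}:=\vett e_1+\vett e_2$. By Lemma \ref{lem:norm}, it suffices to prove the claim with $T_d$ in place of $Q_d$.

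For each $k$, let $Y,Y'\in\Sy_m$ have zero diagonal and, for $i<j$, entries
\[
Y_{ij}:=\frac{T_{d_{ij}}}{\sigma_{d_{ij}}}=d_{ij}^{-1/2}\sum_{h\le d_{ij}}Z_{i,h}Z_{j,h},\qquad Y'_{ij}:=\frac{G_{d_{ij}}}{\sigma_{d_{ij}}}=d_{ij}^{-1/2}\sum_{h\le d_{ij}}g_{i,j,h}.
\]
The entries $Y'_{ij}$, $i<j$, are i.i.d. standard Gaussian. Hence $\E\tr(Y'^3)=0$ and $\Var\tr(Y'^3)\le6m^3$. Moreover, for an absolute constant $C_0$, the operator norm of $Y'$ is at most $C_0\sqrt m$ with probability at least $1-4e^{-m}$ \citep[Corollary 4.4.8]{Vershynin}.

For distinct $i,j,l$ let $\Theta_{ijl}:=Y_{ij}Y_{jl}Y_{li}$. By (F1) and the H\"older inequality, $\|\Theta_{ijl}\|_2\le C$. Denoting by $Z_i$ the $i$-th row of $Z$, we have
\begin{align*}
\E[\Theta_{ijl}\mid Z_i,Z_j]&=Y_{ij}\,(d_{jl}d_{li})^{-1/2}\sum_{h\le\min\{d_{jl},d_{li}\}}Z_{i,h}Z_{j,h},\\
\E[\Theta_{ijl}\mid Z_i]&=(d_{ij}d_{jl}d_{li})^{-1/2}\sum_{h\le\min\{d_{ij},d_{jl},d_{li}\}}Z_{i,h}^2 .
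\end{align*}
The first variable has second moment at most $C/N$. The second has mean at least $(8N)^{-1/2}$ and variance at most $C/N^2$. Two of the variables $\Theta$ are conditionally independent given the rows that they share. So their covariance is $0$, $O(N^{-2})$, $O(N^{-1})$ or $O(1)$, according to whether they share $0$, $1$, $2$ or $3$ indices. Consequently
\[
\E\tr(Y^3)\ge\frac{(m-1)(m-2)}{\sqrt8},\qquad\Var\tr(Y^3)\le C\Big(\frac{m^5}{N^2}+\frac{m^4}N+m^3\Big)\le Cm^3 .
\]
By the Chebyshev inequality and the Borel--Cantelli lemma, a.s. for all large $k$,
\begin{equation}\label{eq:gap}
\tr(Y^3)-\tr(Y'^3)\ge m^2/3,\qquad\|Y'\|_{\rm op}\le C_0\sqrt m .
\end{equation}

Let $c:=(C_0+1)^{-2}/10$, and suppose that $|Y-Y'|\le c\sqrt m$ for such a $k$. Then $\|Y\|_{\rm op}\le(C_0+1)\sqrt m$, and
\[
\tr(Y^3)-\tr(Y'^3)=\tr\big((Y-Y')(Y^2+YY'+Y'^2)\big)\le c\sqrt m\cdot3(C_0+1)^2m^{3/2},
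\]
which contradicts \eqref{eq:gap}. Hence $|Y-Y'|>c\sqrt m$. For all large $k$, some pair therefore satisfies $|Y_{ij}-Y'_{ij}|>cm^{-1/2}\ge c\,d_{ij}^{-1/4}$.
\end{proof}

We now state the criterion for a.s. convergence. For $k\geq1$ let $D_k:=\{2^k,\dots,2^{k+1}-1\}$, and define a seminorm on arrays $y=(y_{ij})_{i<j}$ by
\[
p_k(y):=\max_{d\in D_k}\frac2{\sqrt d}\Big|\sum_{i<j}L_i^{(d)}L_j^{(d)}y_{ij}\Big| .
\]
Let $\gamma=(\gamma_{ij})_{i<j}$ be an auxiliary i.i.d. standard Gaussian array, and set
\[
s_k:=\max_{d\in D_k}\sigma_d,\qquad W_k:=\E_\gamma\,p_k(\gamma),
\]
where the expectation is over $\gamma$ only. Both $s_k$ and the Gaussian width $W_k$ are functions of the lengths alone. The series below has the form familiar from Prokhorov's strong law; see \citet[Chapter 7]{LT}.

\begin{theorem}\label{thm:crit}
Let Hypothesis \ref{hyp} be satisfied, with nested directions. Up to a null set, $\{Q_d\to0\}$ is the event on which
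\begin{equation}\label{eq:crit}
W_k\to0\qquad\text{and}\qquad\sum_{k\ge1}\exp(-\varepsilon/s_k^2)<\infty\ \text{ for every }\varepsilon>0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $g$ from Theorem \ref{thm:asip}. Since $g$ is independent of $\mathcal L$, we may condition on $\mathcal L$ and treat the lengths as deterministic. Let $B(d):=(\sum_{h\le d}g_{i,j,h})_{i<j}$, and let $\mathcal F_d$ be generated by $B(1),\dots,B(d)$.

Suppose first that $\{\sigma_d\}$ is unbounded, so that \eqref{eq:crit} fails. Choose $d_r\ge2d_{r-1}$ with $\sigma_{d_r}\ge1$. Given $\mathcal F_{d_{r-1}}$, the variable $G_{d_r}/\sigma_{d_r}$ is Gaussian with variance at least $1/2$. Its modulus therefore exceeds $1$ with conditional probability at least $c$, and so this happens a.s. for infinitely many $r$. By \eqref{eq:asip}, a.s. $Q_d\not\to0$.

From now on $\{\sigma_d\}$ is bounded. Then $Q_d-G_d\to0$ a.s., and it suffices to study $G_d$. We first note that \eqref{eq:crit} is equivalent to
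\begin{equation}\label{eq:star}
\sum_{k\ge1}\P(p_k(\gamma)>\varepsilon)<\infty\quad\text{for every }\varepsilon>0 .
\end{equation}
Indeed, \eqref{eq:crit} implies \eqref{eq:star} by the concentration inequality in (F2). Conversely, $p_k(\gamma)$ dominates the modulus of a centred Gaussian variable of variance $s_k^2$. So \eqref{eq:star} and \eqref{eq:tail} give the series condition, and in particular $s_k\to0$. By (F2), $p_k(\gamma)-W_k\to0$ in probability. As $p_k(\gamma)\to0$ in probability too, $W_k\to0$.

For $d\in D_k$ we have $|G_d|\le2^{-k/2}p_k(B(d))$. By (F3),
\[
\P\Big(\max_{d\in D_k}|G_d|>\sqrt2\,\varepsilon\Big)\le2\P\big(p_k(B(2^{k+1}))>2^{(k+1)/2}\varepsilon\big)=2\P(p_k(\gamma)>\varepsilon).
\]
Hence \eqref{eq:star} implies $G_d\to0$ a.s.

If \eqref{eq:star} fails, then for some $\varepsilon>0$ the series $\sum_k\P(p_k(\gamma)>2\varepsilon)$ diverges along the even or along the odd integers. For $d\in D_k$, let $G'_d$ be the part of $G_d$ coming from the indices $2^{k-1}<h\le2^k$. Since $\sqrt{2^{k-1}/d}\ge1/2$, the variable $\max_{d\in D_k}|G'_d|$ stochastically dominates $p_k(\gamma)/2$. Conditioning on the variables with all other indices $h$ and using Anderson's inequality, we get
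\[
\P\Big(\max_{d\in D_k}|G_d|\le\varepsilon\;\Big|\;\mathcal F_{2^{k-1}}\Big)\le1-\P(p_k(\gamma)>2\varepsilon).
\]
The maxima over $D_{k-2},D_{k-4},\dots$ are $\mathcal F_{2^{k-1}}$-measurable, so these bounds can be multiplied along the chosen parity. It follows that $\P(|G_d|\le\varepsilon\text{ for all }d\ge d_0)=0$ for every $d_0$. Thus a.s. $G_d\not\to0$.
\end{proof}

When the steps keep their proportions as $d$ grows, the exact rate can be computed. The normalisation is the one found by \cite{Weber} for subsequences of i.i.d. sums; see also \cite{FT}. We include the short Brownian argument that we need.

\begin{theorem}\label{thm:lil}
Let Hypothesis \ref{hyp} be satisfied, with nested directions and non-decreasing $\{n_d\}$. Suppose that $\vett L^{(d)}=a_d(L_1,\dots,L_{n_d})$, with $\mathcal L$-measurable $a_d>0$ and $L_i\ge0$, and that a.s. $\sigma_d>0$ for some $d$. Set
\[
u_d:=d\sum_{i<j\le n_d}L_i^2L_j^2,
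\]
and let $\kappa_d$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that meet $\{u_2,\dots,u_d\}$. Then, for either sign,
\[
\limsup_{d\to\infty}\frac{\pm Q_d}{\sigma_d\sqrt{2\log\kappa_d}}=1\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
We condition on $\mathcal L$. The sequence $u_d$ is non-decreasing and tends to infinity, so $\kappa_d\to\infty$. By Theorem \ref{thm:asip} we may replace $Q_d$ by $G_d$. The sums $\sum_{i<j\le n_d}\sum_{h\le d}L_iL_jg_{i,j,h}$ have variance $u_d$ and independent Gaussian increments. Therefore $\{G_d/\sigma_d\}$ has the law of $\{\beta(u_d)/\sqrt{u_d}\}$, where $\beta$ is a standard Brownian motion. Let $j_1<j_2<\cdots$ be the indices of the intervals visited by $\{u_d\}$. Then $\kappa_d=r$ exactly when $u_d\in[2^{j_r},2^{j_r+1})$.

Fix an integer $b\ge2$. Splitting $[2^j,2^{j+1}]$ into $b$ intervals with endpoint ratio $2^{1/b}$ and using the reflection principle, we obtain
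\[
\P\Big(\sup_{2^j\le u\le2^{j+1}}\frac{|\beta(u)|}{\sqrt u}>t\Big)\le2b\exp(-2^{-1/b}t^2/2).
\]
For $j=j_r$ and $t=2^{1/b}\sqrt{2\log r}$ these bounds are summable in $r$. Letting $b\to\infty$ gives $\limsup_d|\beta(u_d)|/\sqrt{2u_d\log\kappa_d}\le1$ a.s.

For the lower bound, let $z_r$ be a value of $\{u_d\}$ in the interval with index $j_{br}$. Then $z_{r-1}/z_r\le2^{1-b}$. The variables $(\beta(z_r)-\beta(z_{r-1}))/\sqrt{z_r-z_{r-1}}$ are i.i.d. standard Gaussian, so after division by $\sqrt{2\log(br)}$ their upper limit is $1$ a.s. Applying the upper bound to $\beta(z_{r-1})$, we get
\[
\limsup_{r\to\infty}\frac{\beta(z_r)}{\sqrt{2z_r\log(br)}}\ge\sqrt{1-2^{1-b}}-\sqrt{2^{1-b}}\qquad\text{a.s.}
\]
We conclude by letting $b\to\infty$ and by the symmetry of $\beta$.
\end{proof}

\begin{remark}\label{rmk:kappa}
Since $u_{2d}\ge2u_d$, we have $\log_2d-O(1)\le\kappa_d\le\min\{d,\log_2u_d+O(1)\}$. So $\log\kappa_d\sim\log\log d$ whenever $u_d$ grows at most polynomially. In particular, for a fixed vector $\vett L=(L_1,\dots,L_n)$ and nested directions, the convergence in \citet[Theorem 4.3]{BCM} has the exact rate
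\[
\limsup_{d\to\infty}\sqrt{\frac d{\log\log d}}\;\Big||\vett S_d|^2-|\vett L|^2\Big|=\Big(8\sum_{i<j}L_i^2L_j^2\Big)^{1/2}\qquad\text{a.s.}
\]
\end{remark}

\section{Examples}\label{sect:ex}

We end with three applications of the results above.

\begin{example}\label{ex:equal}
Consider the equal steps $\vett L^{(d)}=n_d^{-\eta}(1,\dots,1)$ of \citet[Example 6.2]{BCM}, with $0\le\eta<1/2$ and non-decreasing $n_d\ge2$. Suppose that $n_d^{2-4\eta}\approx d/\varphi(d)$, with $\varphi$ positive and non-decreasing. Then $\sigma_d^2\approx1/\varphi(d)$, and $|\vett S_d|^2-n_d^{1-2\eta}$ tends to $0$
\begin{enumerate}
\item in probability if and only if $\varphi(d)\to\infty$;
\item a.s., for nested directions, if and only if $\varphi(d)/\log\log d\to\infty$;
\item a.s., for resampled directions, if and only if $\varphi(d)/\log d\to\infty$.
\end{enumerate}
To see this, recall that a positive non-decreasing sequence $\{x_k\}$ satisfies $\sum_ke^{-\varepsilon x_k}<\infty$ for all $\varepsilon>0$ exactly when $x_k/\log k\to\infty$. The first and third statements then follow from Theorem \ref{thm:gen}. In the second, necessity follows from Theorem \ref{thm:crit}, and sufficiency from Theorem \ref{thm:lil} and Remark \ref{rmk:kappa}. By comparison, the a.s. condition based on \eqref{eq:BCM} requires $\varphi$ to grow at least like a power of $d$.

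Example \ref{ex:intro} is the case $\eta=0$ with $\sigma_d^2\sim2/\log d$. For resampled directions, Proposition \ref{prop:one} gives $\limsup_dQ_d=\limsup_d\sigma_d\xi_d=2$ a.s.
\end{example}

\begin{example}\label{ex:positions}
Neither condition in \eqref{eq:crit} can be dropped. Take nested directions and $n_d=2d$. Let exactly two steps be non-zero, with a common length chosen so that $\sigma_d^2=1/\log d$. The series condition then holds. If the two steps are always the first two, then $Q_d\to0$ a.s. by Theorem \ref{thm:lil}. If they are the steps $2d-1$ and $2d$, then the variables $G_d/\sigma_d$ are i.i.d., and Theorem \ref{thm:asip} gives $\limsup_dQ_d=\sqrt2$ a.s. In particular, no criterion in terms of $\{\sigma_d\}$ alone exists for nested directions.

On the other hand, use the first two steps with $\sigma_d^2=1/\log\log d$ for large $d$. Then $W_k\le s_k\to0$, and yet $\limsup_dQ_d=\sqrt2$ a.s. by Theorem \ref{thm:lil}.
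\end{example}

\begin{example}
Let $L_1,L_2,\dots$ be i.i.d. Gamma variables, let $n_d\uparrow\infty$, and let $a_d=(L_1+\dots+L_{n_d})^{-1}$. Then $\vett L^{(d)}=a_d(L_1,\dots,L_{n_d})$ has a symmetric Dirichlet law, as in \cite{LeCaer}. By the strong law of large numbers, a.s. $u_d\approx dn_d^2$ and $\sigma_d\sim\sqrt{2/d}\,|\vett L^{(d)}|^2$. For nested directions independent of $\{L_i\}$, Theorem \ref{thm:lil} gives
\[
\limsup_{d\to\infty}\sqrt{\frac d{\log\kappa_d}}\;\bigg|\frac{|\vett S_d|^2}{|\vett L^{(d)}|^2}-1\bigg|=2\qquad\text{a.s.}
\]
If $n_d$ grows at most polynomially, then $\log\kappa_d\sim\log\log d$. If $n_d=\lceil\exp(d^\alpha)\rceil$ with $\alpha>0$, then $\log\kappa_d\sim\min\{\alpha,1\}\log d$. Indeed, for $\alpha\le1$ the ratios $u_{d+1}/u_d$ are bounded, so $\kappa_d\approx\log u_d\approx d^\alpha$ for large $d$. For $\alpha>1$ these ratios tend to infinity, so $\kappa_d\sim d$.
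\end{example}

\begin{thebibliography}{99}

\bibitem[Ambrosio et al.(2008)]{AGS}
Ambrosio, L., Gigli, N., Savar\'e, G., 2008. Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Birkh\"auser, Basel.

\bibitem[Bignamini et al.(2026)]{BCM}
Bignamini, D.A., Casini, E.G., Martinelli, A., 2026. Asymptotic behaviour for isotropic Pearson random walks. arXiv:2609.05195.

\bibitem[Bogachev(1998)]{Bogachev}
Bogachev, V.I., 1998. Gaussian Measures. American Mathematical Society, Providence, RI.

\bibitem[Bubeck et al.(2016)]{BDER}
Bubeck, S., Ding, J., Eldan, R., R\'acz, M.Z., 2016. Testing for high-dimensional geometry in random graphs. Random Structures Algorithms 49, 503--532.

\bibitem[Chatterjee(2012)]{Chatterjee}
Chatterjee, S., 2012. A new approach to strong embeddings. Probab. Theory Related Fields 152, 231--264.

\bibitem[Chernozhukov et al.(2026)]{CCKK}
Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

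\bibitem[Fang et al.(2026)]{FSWW}
Fang, X., Su, Z.-Y., Wang, J., Wang, X., 2026. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

\bibitem[Fukuyama and Takeuchi(2008)]{FT}
Fukuyama, K., Takeuchi, Y., 2008. The law of the iterated logarithm for subsequences: a simple proof. Lobachevskii J. Math. 29, 130--132.

\bibitem[Grundmann(2014)]{Grundmann}
Grundmann, W., 2014. Limit theorems for radial random walks on Euclidean spaces of high dimensions. J. Aust. Math. Soc. 97, 212--236.

\bibitem[Janson(1997)]{Janson}
Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

\bibitem[Kabluchko and Marynych(2024)]{KM}
Kabluchko, Z., Marynych, A., 2024. Random walks in the high-dimensional limit I: The Wiener spiral. Ann. Inst. Henri Poincar\'e Probab. Stat. 60, 2945--2974.

\bibitem[Koml\'os et al.(1975)]{KMT}
Koml\'os, J., Major, P., Tusn\'ady, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111--131.

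\bibitem[Le Ca\"er(2010)]{LeCaer}
Le Ca\"er, G., 2010. A Pearson random walk with steps of uniform orientation and Dirichlet distributed lengths. J. Stat. Phys. 140, 728--751.

\bibitem[Ledoux et al.(2015)]{LNP}
Ledoux, M., Nourdin, I., Peccati, G., 2015. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. 25, 256--306.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

\bibitem[O'Donnell(2014)]{ODonnell}
O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem[Otto and Villani(2000)]{OV}
Otto, F., Villani, C., 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 361--400.

\bibitem[Pearson(1905)]{Pearson}
Pearson, K., 1905. The problem of the random walk. Nature 72, 294.

\bibitem[R\"osler and Voit(2011)]{RV}
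R\"osler, M., Voit, M., 2011. Limit theorems for radial random walks on $p\times q$-matrices as $p$ tends to infinity. Math. Nachr. 284, 87--104.

\bibitem[Ruan(2026)]{Ruan}
Ruan, Y., 2026. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

\bibitem[Stam(1982)]{Stam}
Stam, A.J., 1982. Limit theorems for uniform distributions on spheres in high-dimensional Euclidean spaces. J. Appl. Probab. 19, 221--228.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Weber(1990)]{Weber}
Weber, M., 1990. The law of the iterated logarithm on subsequences---characterizations. Nagoya Math. J. 118, 65--97.

\end{thebibliography}

\end{document}
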